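# The Size–Depth Trade-off of Structural Graph Transformations for Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic adjacency transform (CAT) has linear size and lets the Weisfeiler-Leman (WL) algorithm distinguish all attributed outerplanar graphs, but it needs a linear number of rounds. We determine how far this can be improved by any *structural* transformation, that is, one that is permutation-equivariant and, like CAT, copies attributes without inspecting them. Up to constant factors in the size and in $t$, the smallest size that allows $t$ rounds on graphs with $n$ vertices is $n\kappa+2^{n^{1/t}}$, where $\kappa$ is the least $k$ with $\binom{t+k}{k}\ge n$. Hence linear size allows $n^{\varepsilon}$ rounds but not $n^{o(1)}$, logarithmic depth costs size $\Theta(n\log n)$, and the best depth at polynomial size is $\Theta(\log n/\log\log n)$. The lower bounds need only cycles and binary trees with two attribute values. They apply to message passing networks of any width.

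## 1 Introduction

We study how many layers a message passing graph neural network (MPNN) needs on outerplanar graphs if its input may be transformed first. Bause et al. (2025) introduced CAT, a linear time transformation after which WL, and hence a suitable MPNN, is maximally expressive on this class. CAT also shortens paths: each biconnected component becomes a graph of diameter at most four. One might therefore hope that a few layers suffice. They do not, as CAT needs $\Omega(n)$ rounds to recover the distance between two marked vertices on a cycle (Observation 1). We ask whether another transformation does better, and at what cost in size.

The question needs a restriction. Outerplanar isomorphism is solvable in linear time (Colbourn & Booth, 1981), so unrestricted pre-processing could do all the work and leave none to the network. We keep the division of labor that CAT uses. The transformation sees the underlying graph and respects its symmetries, while the attributes are only handed on to the network. We call such transformations *structural*. They may take unbounded time and use arbitrary labels.

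We find two obstacles. On a cycle, rotational symmetry forces receptive fields to grow slowly, and virtual nodes do not help. On a binary tree, one round can resolve only $O(\log\log N)$ levels of nested symmetry, where $N$ is the size of the transformed graph. A matching construction shows that there is no third obstacle.

Table 1: Smallest size of a structural transformation after which $t$ rounds of WL distinguish all attributed outerplanar graphs with at most $n$ vertices. Here $c$ is a small constant, $C$ is a large constant, and $\varepsilon>0$ is fixed.

| Rounds $t$ | Optimal size |
|---|---|
| $C\le t\le c\log n/\log\log n$ | $2^{n^{\Theta(1/t)}}$ |
| $C\log n/\log\log n$ | $n(\log n)^{\Theta(1)}$ |
| $\Theta(\log n)$ | $\Theta(n\log n)$ |
| $(\log n)^{1+\varepsilon}$ | $\Theta(n\log n/\log\log n)$ |
| $n^{\varepsilon}$ | $\Theta(n)$ |

**Main contributions.** We determine the trade-off between size and depth of structural transformations on attributed outerplanar graphs, up to constant factors in both (Theorem 4 and Table 1). If the biconnected components have bounded size, the optimal size jumps from superpolynomial to linear at depth $\Theta(\log n/\log\log n)$.

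## 2 Discussion and Related Work

A $t$-layer MPNN is at most as expressive as $t$ rounds of WL. On graphs of bounded size with finitely many attribute values, it can match them (Morris et al., 2019; Xu et al., 2019). Many higher-order networks can be simulated by MPNNs on transformed graphs (Jogl et al., 2023). Virtual nodes, tuple graphs, bags of all node-marked subgraphs, cycle liftings and complete graphs labeled by distances are all structural, so our lower bounds apply to them. The depth bounds of Loukas (2020) come from limited message size, whereas ours allow unlimited messages.

Among earlier upper bounds, CAT has linear size and linear depth. WL of constant dimension identifies graphs of bounded treewidth in $O(\log n)$ rounds (Grohe & Verbitsky, 2006), which corresponds to polynomial size and logarithmic depth. PlanE (Dimitrov et al., 2023) is complete on planar graphs with $O(\log n)$ layers after quadratic pre-processing. However, each of its layers traverses whole decomposition trees and is not a round in our sense. Our construction reaches depth $O(\log n/\log\log n)$ at near-linear size.

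The closest lower bounds concern counting logics and symmetric circuits. Etessami & Immerman (2000) showed that isomorphism of bounded-degree trees is hard for counting logics, and our recursively built trees are in that spirit. Anderson & Dawar (2017), Dawar & Wilsenach (2020) and Grochow & Urisman (2026) relate symmetric circuits to counting logics and WL. Their circuits are invariant under all vertex permutations, which forces each gate to be determined by a few vertices.

This argument is not available to us, because a structural transformation only has to respect the automorphisms of one graph. On a binary tree it may, for example, add two nodes that are exchanged by every odd permutation of the leaves. No small set of leaves determines such a node. Objects of this kind are known to add power in choiceless computation (Dawar et al., 2008; Pago, 2023). We handle them by working with commutators.

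We borrow several standard ideas. The counting bound and the jump sets for circulant networks go back to Wong & Coppersmith (1974). Our cores generalize heavy paths (Sleator & Tarjan, 1983). Saving a factor $\log\log n$ in depth by exhaustive enumeration is familiar from circuit complexity (Chandra et al., 1984). Proposition 1 resembles the message bounds for anonymous rings of Attiya et al. (1988), but allows added nodes and edges.

## 3 Preliminaries

An *attributed graph* $G=(S,\mu)$ consists of a simple undirected graph $S$, its *skeleton*, and an *attribution* $\mu\colon V(S)\cup E(S)\to\Sigma$, where $\{0,1\}\subseteq\Sigma$. An attribution is *binary* if it is $0$ or $1$ on vertices and $0$ on edges. Isomorphisms of attributed graphs preserve attributes. We say *vertices* for the input graph and *nodes* for the transformed graph. Logarithms have base two.

A *block* is a maximal biconnected subgraph or a bridge. Every outerplanar block other than a bridge has a unique Hamiltonian cycle. Its two directions are the *orientations* of the block. A bridge has one orientation, the cyclic order of its two vertices. Blocks and their Hamiltonian cycles can be found in linear time (Tarjan, 1972; Mitchell, 1979).

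**Weisfeiler-Leman.** In a directed graph with labeled nodes and edges, $c_0(x)$ is the label of $x$, and
$$c_{r+1}(x)=\big(c_r(x),\ \{\!\{(\text{label of }e,\ c_r(y)) : e \text{ is an edge from } y \text{ to } x\}\!\}\big).$$
Thus $c_r(x)$ describes the unfolding tree of $x$ up to height $r$. We write $\mathrm{WL}_t$ for the multiset of the colors $c_t(x)$ of all nodes.

**Structural transformations.** We use a normal form in which each attribute enters at one node.

**Definition 1.** *A structural transformation $T$ assigns to each skeleton $S$ a directed graph $T(S)$ with labeled nodes and edges. This graph has a separate input node $\iota(u)$ for every $u\in V(S)\cup E(S)$. For every isomorphism $g\colon S\to S'$, there must be a label-preserving isomorphism $T(S)\to T(S')$ that maps each $\iota(u)$ to $\iota(gu)$. For $G=(S,\mu)$, we obtain $T(G)$ by appending $\mu(u)$ to the label of each $\iota(u)$. The size of $T(S)$ is its number of nodes and edges.*

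Transformations such as CAT also copy attributes to new nodes and edges. To put them in this form, subdivide every edge and replace each copy by an edge from the corresponding input node. The size, counting the input and the copies, grows by a constant factor, and $2t+1$ rounds simulate $t$ original rounds.

**Expressivity.** We call $T$ *$t$-complete* on a class of attributed graphs if $\mathrm{WL}_t(T(G))\ne \mathrm{WL}_t(T(H))$ for all non-isomorphic $G,H$ in the class. Let $s(n,t)$ be the least $s$ such that some structural transformation is $t$-complete and has size at most $s$ on all attributed outerplanar graphs with at most $n$ vertices. The transformation may depend on $n$ and $t$. Throughout, $n\ge16$ and $t\ge 1$. We put
$$\kappa(n,t)=\min\Big\{k\ge1:\binom{t+k}{k}\ge n\Big\}.$$

**Symmetry.** Definition 1 does not ask that the lifted automorphisms form a group action. For lower bounds we may assume that they do.

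**Lemma 1.** *For a fixed skeleton $S$, we can replace $T(S)$ by a graph without parallel edges on which $\mathrm{Aut}(S)$ acts by label-preserving automorphisms with $g\iota(u)=\iota(gu)$. The numbers of nodes and edges do not grow, attributions distinguished in $t$ rounds stay distinguished, and acyclicity is preserved.*

*Proof.* Let $\hat\Gamma$ be the group of all lifts of automorphisms of $S$, and let $K$ be the kernel of the surjection $\hat\Gamma\to\mathrm{Aut}(S)$. The group $K$ fixes all input nodes, so WL colors are constant on $K$-orbits under every attribution.

Take the $K$-orbits as new nodes, labeled by their old label and their size. Add an edge from $Y$ to $X$ if some edge leads from $Y$ to a node $x\in X$, and label it by the multiset of labels of the edges from $Y$ to $x$. This does not depend on the choice of $x$. The group $\hat\Gamma/K\cong\mathrm{Aut}(S)$ acts on the result.

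By induction on $r$, the new color $c_r(X)$ determines $|X|$ and the old color $c_r(x)$. So the new multiset of colors determines the old one. Finally, a directed cycle in the new graph can be followed backwards forever in the old graph, which then also has a cycle. □

Write $c_r(x;\mu)$ for the color of $x$ under the attribution $\mu$, and let $(g\mu)(u)=\mu(g^{-1}u)$. Then
$$c_r(gx;g\mu)=c_r(x;\mu)\qquad\text{for all } g\in\mathrm{Aut}(S).\tag{1}$$

## 4 Lower Bounds for Structural Transformations

We first treat biconnected outerplanar graphs, where cycles are already hard (Section 4.1). We then show that branching outside the biconnected components causes a much larger cost at small depth (Section 4.2). In both sections, $T(S)$ has the form given by Lemma 1.

### 4.1 Biconnected Outerplanar Graphs

Let $S$ be the cycle on $\mathbb Z_p$ for an odd prime $p$. Informally, each node of $T(S)$ either rotates with the cycle or stands still. A rotating node sees a window of the cycle. A stationary node only learns how often each window content occurs. This cannot reveal the distance between two marks unless some window contains both.

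Formally, every orbit of the rotation group has size $1$ or $p$, and we call its nodes *fixed* or *moving* accordingly. We write the nodes of a moving orbit $O$ as $(O,i)$ with $i\in\mathbb Z_p$, such that rotation by one adds one to $i$ and the input node of vertex $i$ has second coordinate $i$. A walk from $(O',j)$ to $(O,i)$ has *offset* $j-i$. Let $A$ be the set of offsets of the walks of length at most $t$ that visit only moving nodes.

**Lemma 2.** *If $T$ is $t$-complete on the binary attributions of the $p$-cycle, then $|A-A|\ge p-2$.*

*Proof.* Otherwise there are $d,d'\notin A-A$ with $d'\neq\pm d$. Both are nonzero, as $0\in A$. Let $\mu$ and $\mu'$ be the indicator functions of $\{0,d\}$ and $\{0,d'\}$. They define non-isomorphic attributed cycles.

For $r\le t$, let $A_r(O)\subseteq A$ be the set of offsets of the walks of length at most $r$ that visit only moving nodes and end in $O$. The *$r$-window* of $(O,i)$ under $\eta\in\{\mu,\mu'\}$ is the tuple $(\eta(i+a))_{a\in A_r(O)}$. No window contains two ones. For each $a\in A_r(O)$, exactly two values of $i$ give a one in place $a$. Hence the multiset of $r$-windows on $O$ is the same under $\mu$ and $\mu'$.

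We show two statements by induction on $r$:

1. Every fixed node has the same color $c_r$ under $\mu$ and $\mu'$.
2. The color $c_r((O,i);\eta)$ is a function of the $r$-window, and this function depends only on $O$ and $r$.

Both hold for $r=0$. Assume that they hold for $r$. The edges from fixed nodes into $(O,i)$ have sources and labels that do not depend on $i$. The edges from moving nodes come from nodes $(O',i+\delta)$, where $O'$, $\delta$ and the label do not depend on $i$, and $\delta+A_r(O')\subseteq A_{r+1}(O)$. This gives statement 2 for $r+1$.

A fixed node receives edges from all nodes of a moving orbit, with equal labels, or from none of them. By statement 2, each moving orbit has the same multiset of colors $c_r$ under $\mu$ and $\mu'$. This gives statement 1 for $r+1$.

For $r=t$, the two statements show that $\mathrm{WL}_t$ does not distinguish $\mu$ from $\mu'$. □

**Theorem 1.** *A structural transformation that is $t$-complete on cycles with at most $n$ vertices and binary attributions has size at least $n\,\kappa(n,4t)/8$ on one of them.*

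*Proof.* Choose a prime $p$ with $n/2<p\le n$, and let $s$ be the size on the $p$-cycle. The edges between moving nodes form $k\le s/p$ orbits, and all edges in an orbit have the same offset. The offset of a walk depends only on how often it uses each orbit. Hence $|A|\le\binom{t+k}{k}$. Lemma 2 gives $k\ge1$ and
$$\binom{4t+4k}{4k}\ge\binom{t+k}{k}^4\ge(p-2)^2\ge n .$$
Thus $\kappa(n,4t)\le4k\le8s/n$. □

**Observation 1.** *CAT needs $\Omega(n)$ rounds on cycles with at most $n$ vertices and binary attributions.*

*Proof.* Take $p$ as above and put CAT in normal form. Give each moving node the position of the vertex or edge it stems from, where the edge $\{i,i+1\}$ has position $i$. Every edge between moving nodes then has offset $-1$, $0$ or $1$. Thus $|A-A|\le4t+1$, and Lemma 2 applies. □

### 4.2 Trees

We build two attributed binary trees by repeating one gadget. It encodes a bit by four smaller trees, in such a way that any single one of them reveals nothing. After $d$ repetitions, one has to inspect $2^d$ subtrees to learn anything about the bit. We then show that a node of $T(S)$ can inspect only logarithmically many subtrees per round. Each gadget also has a blank half, which lets us realize its symmetries as commutators.

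Let $R_j$ be the complete binary tree of height $3j$. The tree $R_{j+1}$ contains eight copies of $R_j$, numbered from left to right. Copies $1$ to $4$ lie in its left half and are called *active*. We identify copies by preserving the left-to-right order. Let
$$\Pi^0=\{0011,\,1100\},\qquad \Pi^1=\{0101,\,0110,\,1001,\,1010\}.$$

**Definition 2.** *For $a\in\{0,1\}$, we define sets $\Omega_j^a$ of binary attributions of $R_j$ and groups $\Lambda_j\le\mathrm{Aut}(R_j)$ as follows:*

1. *$\Omega_0^a$ contains only the attribution that gives the single vertex the value $a$, and $\Lambda_0$ is trivial.*
2. *An attribution lies in $\Omega_{j+1}^a$ if it is zero outside the active copies and, for some $a_1a_2a_3a_4\in\Pi^a$, its restriction to copy $i$ lies in $\Omega_j^{a_i}$ for $i=1,\dots,4$.*
3. *$\Lambda_{j+1}$ is generated by $\Lambda_j$ acting on any one active copy, the swap of copies $1$ and $2$, the swap of copies $3$ and $4$, and the swap of these two pairs.*

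By induction, $\Lambda_j$ preserves $\Omega_j^a$ and acts transitively on it. For $j\geq 1$, it moves only vertices in the left half of $R_j$.

Also by induction, no element of $\Omega_j^0$ is isomorphic to an element of $\Omega_j^1$. Indeed, under $\Omega_{j+1}^0$ every vertex at depth two has two isomorphic child subtrees, while under $\Omega_{j+1}^1$ some vertex at depth two does not. Note that isomorphisms preserve the root, which is the only vertex of degree two.

The *$j$-slots* of $R_{j+d}$ are the $4^d$ copies of $R_j$ reached by descending through active copies only.

**Lemma 3.** *Let $J$ be a set of fewer than $2^d$ of the $j$-slots of $R_{j+d}$. The restriction to $J$ of a uniformly random element of $\Omega_{j+d}^a$ has the same distribution for $a=0$ and $a=1$.*

*Proof.* For $d=0$, the set $J$ is empty. Let $d\geq 1$. Every pattern has two zeros and two ones. So we can sample a uniform element by choosing $a_1a_2a_3a_4\in\Pi^a$ uniformly and then filling the active copies independently and uniformly.

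At least three active copies contain fewer than $2^{d-1}$ slots of $J$. By induction, their restrictions to $J$ have distributions that do not depend on the pattern. For the remaining copy $i$, the bit $a_i$ is uniform under both $\Pi^0$ and $\Pi^1$. □

The next elementary lemma replaces the support theorems used for the full symmetric group.

**Lemma 4.** *Let $H_1,\dots,H_m$ be pairwise commuting subgroups of a finite group, and let $x$ be a point whose orbit under this group has size at most $N$. For all but at most $2\log N$ indices $i$, every commutator of elements of $H_i$ fixes $x$.*

*Proof.* For a set $I$ of indices, let $H_I$ be generated by the $H_i$ with $i\in I$. Start with $I=\emptyset$ and add indices as long as one of them enlarges the orbit $O=H_Ix$. An enlarged orbit is a union of at least two disjoint translates of the old one. So we stop with $|I|\le\log N$.

Now every $H_i$ with $i\notin I$ maps $O$ to itself and induces a permutation group $Q_i$ on $O$. The group $Q$ generated by these $Q_i$ commutes with the transitive action of $H_I$. Therefore an element of $Q$ that fixes one point fixes all points, and $|Q|\le|O|\le N$.

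A non-abelian $Q_i$ is not contained in the group generated by the others, since it commutes with that group. Adding the non-abelian $Q_i$ one at a time thus at least doubles the order each time, so there are at most $\log N$ of them. For every remaining $i$, the commutators of $H_i$ act trivially on $O$. □

**Theorem 2.** *A structural transformation that is $t$-complete on complete binary trees with at most $n$ vertices and binary attributions has, on one of them, $N$ nodes with*
$$\log N\ \ge\ \tfrac18\, n^{1/(3t+3)}.$$

*Proof.* Let $h=\lfloor\log_8(n/2)\rfloor$ and $S=R_h$, and let $T(S)$ have $N$ nodes. Let $d$ be the least integer with $2^d>2\log N$. Add a readout node $z$ with an edge from every other node. It is fixed by $\mathrm{Aut}(S)$, and $c_{t+1}(z)$ determines $\mathrm{WL}_t$.

Let $M_j$ be the set of attributions of $S$ that restrict to an element of $\Omega_j^0\cup\Omega_j^1$ on every $j$-slot and are zero elsewhere. Then $M_0\supseteq M_1\supseteq\dots\supseteq M_h$, and $M_j$ is a Cartesian product over the $j$-slots.

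*Claim. If $rd\le h$, then for every node $x$ there is a set $J$ of fewer than $2^d$ of the $rd$-slots such that, for $\mu\in M_{rd}$, the color $c_r(x;\mu)$ depends only on the restriction of $\mu$ to $J$. If $x=z$, we can take $J=\emptyset$.*

For $r=0$, a color depends on at most one attribute, and that of $z$ on none. Assume the claim for $r$, and let $j=(r+1)d\le h$. For a $j$-slot $v$, let $H_v$ be the group of automorphisms of $S$ that move only vertices of $v$. These groups commute. Let $J$ be the set of slots $v$ for which some commutator of $H_v$ moves $x$. By Lemma 4, $|J|<2^d$. If $x=z$, then $J$ is empty.

Since $M_j$ is a product, it suffices to show that $c_{r+1}(x;\mu)=c_{r+1}(x;\mu')$ whenever $\mu,\mu'\in M_j$ differ only in one slot $v\notin J$. Let $\Lambda_j$ act on $v$, and let $\sigma\in H_v$ swap the two halves of $v$. For $g\in\Lambda_j$, the commutator $g\sigma g^{-1}\sigma^{-1}$ fixes $x$. It also maps $\mu$ to $g\mu$, because $\sigma g^{-1}\sigma^{-1}$ moves only vertices in the right half of $v$, where $\mu$ is zero. By (1),
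$$c_{r+1}(x;g\mu)=c_{r+1}(x;\mu)\qquad\text{for all }g\in\Lambda_j,\tag{2}$$
and the same holds for $\mu'$.

Now choose $g\in\Lambda_j$ uniformly at random. On $v$, each of $g\mu$ and $g\mu'$ is uniform on $\Omega_j^0$ or on $\Omega_j^1$. Outside $v$ they agree. Both lie in $M_{rd}$. By the induction hypothesis and Lemma 3,
$$c_r(y;g\mu)\text{ and }c_r(y;g\mu')\text{ have the same distribution for every node }y.\tag{3}$$

By (2), the colors $c_r(x;g\mu)$ and $c_r(x;g\mu')$ do not depend on $g$, so (3) gives $c_r(x;\mu)=c_r(x;\mu')$. Next, fix an edge label $\ell$ and a color $\gamma$. By (2), the number of $\ell$-labeled edges into $x$ whose source has color $\gamma$ in round $r$ is the same under all $g\mu$. It therefore equals its expectation
$$\sum_{y\to x\text{ with label }\ell}\Pr\big[c_r(y;g\mu)=\gamma\big].$$
By (3), this sum does not change if we replace $\mu$ by $\mu'$. This proves the claim.

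If $(t+1)d\le h$, the claim shows that $c_{t+1}(z;\mu)$ is constant on $M_h=\Omega_h^0\cup\Omega_h^1$. This contradicts completeness. Hence $d>h/(t+1)$. The minimality of $d$ and the bound $8^h>n/16$ give
$$\log N\ge\tfrac14\,2^d>\tfrac14\,(n/16)^{1/(3t+3)}\ge\tfrac18\,n^{1/(3t+3)}.\qquad\square$$

## 5 Matching the Lower Bounds

### 5.1 The Layout Transform

We first describe the construction informally. We root the tree of vertices and blocks at its center and cut it into *cores* with few leaves, such that every downward path meets few cores. Each core is evaluated in five rounds. Its unbranched parts are read in one step, using position labels. To read its branching equivariantly, we try all numberings of these parts. Only a central block can be rotated, and it receives additional jump edges.

The construction has three parameters: integers $b\ge2$ and $W\ge1$, and a finite set $A$ of positive integers.

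**Cores.** For each connected component, let $D$ be the tree whose elements are the vertices and the blocks, with each block joined to its vertices. It is bipartite and all its leaves are vertices, so its center is a single element. Root $D$ there. Let $w(x)$ be the number of elements in the subtree of $x$. Put $b(x)=b$ if $w(x)\ge W$, and $b(x)=2$ otherwise.

If the center is a vertex, it is a *top*. If it is a block, all its vertices are tops. The *core* $K_x$ of a top $x$ consists of the elements $y$ in its subtree with $w(y)>w(x)/b(x)$. A child of an element of $K_x$ is *inner* if it lies in $K_x$, and *outer* otherwise. Outer children are tops again. In this way, the cores partition $D$ apart from a central block.

An element is *branching* if it has at least two inner children. Deleting the edges from branching elements to their children splits a core into downward paths, its *segments*. A *layout* of a core consists of a numbering $\pi$ of its segments by $1,2,\dots$, together with an orientation $o_B$ for each of its branching blocks $B$. Given an orientation of a non-central block, we number its vertices $0,1,\dots$ along it, starting at the parent. We call these numbers *positions*.

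**Definition 3.** *The layout transform $\mathrm{LT}$ starts from the input nodes and adds the following nodes, each labeled by its kind:*

1. *For each vertex $v$, a node $\ell_v$. It has edges from $\iota(v)$ and from $[K_B]$ for each outer child $B$ of $v$.*
2. *For each non-central block $B$ and each orientation $o$ of $B$, a node $\ell_{B,o}$. It has an edge from $\iota(e)$ for each edge $e$ of $B$, labeled by the set of positions of the ends of $e$. It also has an edge from $[K_v]$ for each outer child $v$, labeled by the position of $v$. A further node $\ell_B$ has edges from all $\ell_{B,o}$.*
3. *For each segment $P=(y_1,\dots,y_a)$, a node $[P]$. It has an edge labeled $i$ from each $\ell_{y_i}$.*
4. *For each layout of each core, a layout node with the following edges:*
   - *For each segment $P$, an edge from $[P]$ labeled $(\pi(P),\pi(P'),i)$. Here $P'$ is the segment of this core that contains the parent of the first element of $P$. If that parent is a block $B$, then $i$ is the position of the first element under $o_B$. Undefined entries are $0$.*
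   - *For each branching block $B$, an edge from $\ell_{B,o_B}$, labeled by the number of the segment of $B$.*
5. *For each core $K$, a node $[K]$ with edges from all its layout nodes. It is marked as an output if the top of $K$ is the center.*
6. *For each central block $B$, each vertex $v$ of $B$ and each orientation $o$ of $B$, an output node $(v,o)$ labeled by $|V(B)|$, with the following edges:*
   - *An edge from $[K_v]$.*
   - *For each edge $vv'$ of $B$, an edge from $\iota(vv')$, labeled by the distance from $v$ to $v'$ along $o$.*
   - *For each $a\in A$ with $a<|V(B)|$, an edge labeled $a$ from $(v',o)$, where $v'$ lies $a$ steps after $v$ along $o$.*

Every choice is either determined by the skeleton or made in all possible ways, so LT is structural. Step 6 extends the directed Hamiltonian cycles of CAT by jumps. Let $f(b)=(4b)^{2b+2}$.

**Theorem 3.** *Suppose that every nonnegative integer below $m$ is a sum of at most $r$ elements of $A$, with repetitions allowed. On attributed outerplanar graphs with at most $n$ vertices and with blocks of at most $m$ vertices, $\mathrm{LT}$ is complete after*
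$$r+O\Big(1+\log W+\frac{\log n}{\log b}\Big)\ \text{ rounds, and has size }\ O\Big(n+n|A|+\frac{n f(b)}{W}\Big).$$
*It can be computed in time proportional to this size bound.*

*Proof.* **Size.** An outerplanar graph has $O(n)$ edges, and the trees $D$ have at most $2n$ elements in total. Hence steps 1 to 3 contribute $O(n)$, and step 6 contributes $O(n+n|A|)$.

The leaves of $K_x$ have disjoint subtrees of weight more than $w(x)/b(x)$. So there are fewer than $b(x)$ leaves, and $j\le2b(x)$ segments. There are at most $j!\,2^j$ layouts, and each contributes at most $2j+2$ nodes and edges. Thus steps 4 and 5 contribute $O(f(b(x)))$ for this core.

A top below another top has at most half its weight. Tops with weight in $[2^iW,2^{i+1}W)$ therefore have disjoint subtrees. Summing over $i\geq 0$ shows that at most $4n/W$ tops have weight at least $W$. All other cores contribute $O(1)$ each. This proves the size bound. Weights and cores are found by two passes over $D$, and the layouts can be listed directly, which gives the running time.

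**Depth.** From a top $x$ to the next top below it, the weight drops by a factor of at least $b(x)$. Hence a downward path meets at most $L=2+\log W+\log_b(2n)$ cores. The nodes of steps 1 to 5 and the input nodes form an acyclic graph whose paths have length at most $5L$, and they receive no edges from step 6. After $5L$ rounds, the color of each such node determines its entire unfolding tree.

**Decoding a core.** For a vertex $v$, let $G_v$ be the attributed graph formed by $v$ and all blocks below it, rooted at $v$. For a non-central block $B$, let $G_B$ be formed by $B$ and all blocks below it, rooted at the parent of $B$, whose attribute is erased. We show by induction from the leaves that the unfolding tree of $[K_x]$ determines $G_x$ up to rooted isomorphism.

Let $y\in K_x$. By induction, the graphs $G_{y'}$ of its outer children $y'$ are known.

- If $y$ is a vertex, then $\ell_y$ determines $G_y$ apart from the graphs of the inner children. These are all to be attached at the root.
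- If $y$ is a block, then $\ell_{y,o}$ determines the block with its positions and edge attributes, and the graph attached at each outer child. The remaining nonzero positions are those of the inner children.
- In particular, if $y$ is a block with at most one inner child, then $\ell_y$ determines $G_y$ once the graph of that child is known. Either orientation can be used, since there is at most one place to attach it.

Now take any layout node of $K_x$. Its edges give the tree of segments and the sequence of the nodes $\ell_y$ on each segment. For each branching block, they also give one oriented description and the position at which each child segment is attached. We can therefore assemble $G_y$ for all $y\in K_x$ from the bottom up, and finally $G_x$.

**Decoding the graph.** If the center of a component is a vertex, its output node determines the component. Suppose that the center is a block $B$. After $5L+1$ rounds, the color of $(v,o)$ determines $G_v$ and the edges of $B$ at $v$, with their distances and attributes. After $r$ further rounds, it determines this information for the vertex $i$ steps after $v$, for every $i<|V(B)|$. Indeed, $i$ is a sum of at most $r$ jumps, each smaller than $|V(B)|$. So the color determines the component.

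The number of output nodes of a component depends only on its isomorphism type. Hence the multiset of output colors determines how many components of each type there are. □

### 5.2 The Trade-off

We can now prove our main result. Let
$$F(n,t)=n\,\kappa(n,t)+2^{n^{1/t}}.$$

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n\ge16$ and $t\ge1$,*
$$s(n,t)\ \ge\ \tfrac1{12}\,F(n,12t)\qquad\text{and}\qquad s(n,Ct)\ \le\ C\,F(n,t).$$

*Proof.* For the lower bound, Theorem 1 gives $n\kappa(n,12t)\le n\kappa(n,4t)\le8s(n,t)$. With $y=n^{1/(12t)}$, Theorem 2 gives $\log s(n,t)\ge y^2/8\ge y-2$. Thus $2^y\le4s(n,t)$. Adding the two bounds proves the first inequality.

For the upper bound, we apply Theorem 3 with $m=n$. Let $k=\kappa(n,t)$. We choose $A$ using base-$q$ expansions and the bound $\binom uv\le(eu/v)^v$.

- If $k\le t$, let $q=\lceil2et/k\rceil$, so that $q^k\ge n$. Take $A=\{q^i:0\le i<k\}$ and $r=k(q-1)\le6t$.
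- If $k>t$, let $q=\lceil2ek/t\rceil$, so that $q^t\ge n$. Take $A=\{aq^i:1\le a<q,\ 0\le i<t\}$ and $r=t$. Then $|A|\le6k$.

It remains to choose $b$ and $W$.

- If $t\ge\log n/(2\log\log n)$, take $b=\lceil(\log n)^{1/3}\rceil$ and $W=f(b)$. The depth is $r+O(\log n/\log\log n)=O(t)$, and the size is $O(nk)$.
- Otherwise $y=n^{1/t}$ exceeds $\log^2n$. Take $b=\lceil y^{1/3}\rceil$ and $W=1$. The depth is $O(t)$, and $nf(b)=2^{O(\sqrt y)}=O(2^y)$. □

Table 1 follows from Theorem 4 and the estimates
$$\max\{(t/k)^k,(k/t)^t\}\le\binom{t+k}{k}\le\min\{(t+1)^k,\ e^{2\sqrt{tk}}\}.$$
The last bound holds because $\binom{t+k}{k}=\sum_i\binom ti\binom ki\le\big(\sum_i(tk)^{i/2}/i!\big)^2$. We record three consequences.

**Corollary 1.** *For structural transformations on attributed outerplanar graphs with at most $n$ vertices, the following hold:*

1. *Size $O(n)$ allows $n^\varepsilon$ rounds for every fixed $\varepsilon>0$, but not $n^{o(1)}$ rounds.*
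2. *The minimum of $t\cdot s(n,t)$ over all $t$ is $\Theta(n\log^2n)$.*
3. *Any $o(\log n/\log\log n)$ rounds require superpolynomial size, even on binary trees. If the blocks have bounded size, then $O(\log n/\log\log n)$ rounds are possible with size $O(n)$.*

*Proof.* Part 1 follows from $(t/k)^k\le\binom{t+k}{k}\le(t+1)^k$. For part 2, we have $t\,\kappa(n,t)\ge(\ln n)^2/4$ for all $t$, and $t=\Theta(\log n)$ attains the claimed order. Part 3 follows from Theorem 2, and from Theorem 3 with $A=\{1\}$, $r=m$, $b=\lceil(\log n)^{1/3}\rceil$ and $W=f(b)$. □

Part 2 measures a forward pass that uses every edge in every layer. A network could instead use different edges in different layers. If this schedule is equivariant and independent of the attributes, we can unroll it, creating a new copy of a node whenever it receives messages. The result is an acyclic structural transformation whose size is proportional to the number of nodes and messages. Even then, linear cost is out of reach.

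**Proposition 1.** *Among acyclic structural transformations that are complete, after any number of rounds, on attributed outerplanar graphs with at most $n$ vertices, the optimal size is $\Theta(n\log n)$.*

*Proof.* For the lower bound, take $p$, $k$ and the offset set $A$ as in the proof of Theorem 1. No walk through moving nodes uses an edge orbit twice. Otherwise a walk of positive length would join two nodes of one orbit, and $p$ rotated copies of it would form a closed walk. Hence $|A|\le2^k$, and Lemma 2 gives $4^k\ge p-2$. The size is at least $pk=\Omega(n\log n)$.

For the upper bound, use LT with $b=2$ and replace its jump edges by layers $0,\dots,\lceil\log|V(B)|\rceil$ of copies of the nodes $(v,o)$. Layer $0$ keeps the other edges of step 6. In layer $i+1$, the copy of $(v,o)$ has differently labeled edges from the copies in layer $i$ at $v$ and at the vertex $2^i$ steps after $v$. The last layer sees the whole block and serves as the output. □

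## 6 Conclusion

We determined the size that a structural transformation needs to make $t$ rounds of WL maximally expressive on attributed outerplanar graphs, up to constant factors in size and depth. The linear depth of CAT can be lowered to any fixed power of $n$ at linear size, and no further. Near-linear size allows depth $O(\log n/\log\log n)$, and no polynomial size allows asymptotically less.

These results are asymptotic worst-case statements, and we have not evaluated LT experimentally. The lower bounds rely on attributes and on the restriction to structural transformations. They do not cover pre-processing that inspects attributes or breaks symmetries at random. The constants in the exponents remain open. For example, we do not know the best $\theta$ for which $t$ rounds on binary trees require size $2^{n^{(\theta-o(1))/t}}$. Theorem 2 gives $\theta\ge1/3$ for large constant $t$.
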